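# Aubin property of efficient solutions without convexity: a third-order characterization for smooth programs of corank one

Claude

*Autonomous unpublished manuscript*

**Abstract**
A local strictly efficient solution of a multi-objective program is called L-stable if the strictly efficient solution map has the Aubin property when linear terms are added to the objectives. Rahimi and Soleimani-damaneh found a sufficient condition for convex problems with a unique weight vector. We give a necessary and sufficient condition for possibly nonconvex programs with $\mathcal C^3$ data. We assume that the Jacobian of the objectives and active constraints has corank one, and that the active inequality constraints have positive multipliers. The condition involves only the first three derivatives at the solution. Under the same assumptions, L-stability is equivalent to the Aubin property under every $\mathcal C^3$ perturbation of the objectives and constraints, and the criterion reduces to a second-order one for at most two objectives. With three objectives no second-order characterization exists, and an L-stable solution need not have growth of any finite order. We also prove a sufficient condition for locally Lipschitz objectives on closed sets, which requires neither convexity nor a unique weight.

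**Keywords** Multi-objective programming · Aubin property · Tilt-stability · Nonconvex optimization · Third-order conditions

**Mathematics Subject Classification** 90C29 · 90C31 · 49J53

## 1 Introduction

A basic question of sensitivity analysis is whether solutions move at most proportionally to a change in the data. For one objective and linear perturbations, this is the *tilt-stability* of Poliquin and Rockafellar [12], which Levy et al. [8] extended to *full-stability*. Under standard regularity assumptions, tilt-stability is equivalent to positive-definiteness of a generalized Hessian [12] and to uniform quadratic growth [4, 6]. It is thus a second-order property.

With several objectives the solution map is set-valued. Bednarczuk [2] obtained Hölder estimates under a monotonicity assumption that makes the solutions uniformly sharp. Bianchi et al. [3] studied the Aubin property of the weakly efficient solution map for convex objectives that all receive the same tilt. Sadeghi and Mirdehghan [15] proposed a multi-objective version of tilt-stability, and Bao and Cao [1] recently investigated second-order sensitivity of efficient solution maps. A different line of work, started by Smale [16], treats smooth nonconvex problems by singularity theory. For generic data the local Pareto set is stratified, and the stratification persists under small perturbations; see de Melo [5], Wan [17] and the survey [9]. These results do not decide Lipschitzian stability at a given degenerate solution.

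The work closest to ours is that of Rahimi and Soleimani-damaneh [14], who introduced *L-stability*. Their main result [14, Theorem 5] states that a solution is L-stable if the objectives are locally convex, the solution minimizes a weighted sum for a unique positive weight vector, and it is full-stable for that weighted sum. They also show that the converse fails [14, Example 4].

Our aim is an exact criterion that does not rely on convexity. Theorem 2 provides one for $\mathcal C^3$ programs that satisfy Smale's corank-one assumption and strict complementarity for the inequality constraints. For smooth unconstrained problems, the corank-one assumption follows from having a unique positive weight, and it also allows zero weights. The criterion consists of a nondegeneracy condition on the Hessian of the weighted sum and a linear matrix inequality containing third derivatives. The third derivatives cannot be removed (Example 2). Consequently, neither quadratic growth nor any condition on first and second derivatives at the solution characterizes L-stability of nonconvex problems. For nonsmooth problems and multiple weights we obtain a sufficient condition only (Theorem 1). For real-valued convex objectives on a closed convex set, it contains [14, Theorems 5 and 7].

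Section 2 fixes the notation, and Sect. 3 states the tools we need. The sufficient condition is proved in Sect. 4. Section 5, which can be read independently of Sect. 4, contains the characterization and the examples that delimit it.

## 2 Preliminaries

We use the Euclidean norm for vectors and the Frobenius norm for matrices. Open and closed balls are denoted by $\mathbb B(x;r)$ and $\mathbb B[x;r]$. The distance from $x$ to a set $S$ is $d(x;S)$, with $d(x;\emptyset)=+\infty$. The relations $\leqq$ and $<$ between vectors are componentwise. We put $\mathbf 1:=(1,\ldots,1)^T\in\mathbb R^p$ and $\Delta^p:=\{\lambda\in\mathbb R^p:\lambda\geqq0,\ \langle\mathbf 1,\lambda\rangle=1\}$.

Consider the problem

$$\min\ f(x):=(f_1(x),\ldots,f_p(x))\quad s.t.\quad x\in X, \tag{1}$$

where $X\subseteq\mathbb R^n$ is closed and $f:\mathbb R^n\to\mathbb R^p$ is Lipschitz near a point $\bar x\in X$. Let $X_\delta:=X\cap\mathbb B[\bar x;\delta]$.

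**Definition 1** A point $x\in X$ is *strictly efficient* if no $y\in X\setminus\{x\}$ satisfies $f(y)\leqq f(x)$. It is *weakly efficient* if no $y\in X$ satisfies $f(y)<f(x)$. The point $\bar x$ is a *local strictly efficient solution* if it is strictly efficient on $X_\delta$ for some $\delta>0$.

For $C\in\mathbb R^{p\times n}$, let $M_\delta(C)$ and $W_\delta(C)$ be the sets of strictly and of weakly efficient solutions of

$$\min\ f^C(x):=f(x)-Cx\quad s.t.\quad x\in X_\delta. \tag{2}$$

Clearly $M_\delta(C)\subseteq W_\delta(C)$.

**Definition 2** [14] The point $\bar x$ is *L-stable* if, for some $\delta>0$, we have $\bar x\in M_\delta(0)$ and $M_\delta$ has the Aubin property around $(0,\bar x)$. The latter means that there is $L>0$ with $d(x;M_\delta(D))\le L\|C-D\|$ for all $C,D$ near $0$ and all $x\in M_\delta(C)$ near $\bar x$.

Nonemptiness of $M_\delta(D)$ for small $D$, also required in [14], follows by taking $(C,x)=(0,\bar x)$. Our proofs give the stronger estimate

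$$d(x;M_\delta(D))\le L\|C-D\|\quad\text{for all } C,D \text{ near } 0 \text{ and all } x\in W_\delta(C)\text{ near }\bar x. \tag{3}$$

It implies the Aubin property of the strictly efficient, the efficient and the weakly efficient solution maps.

Local strict efficiency is part of Definition 2, so we assume it from now on. We fix $\delta>0$ so small that $\bar x\in M_\delta(0)$ and all local assumptions on the data hold on a neighborhood of $\mathbb B[\bar x;\delta]$.

**Lemma 1** *Let $x_k\to\bar x$, and let $y_k\in\mathbb B[\bar x;\delta]$ be a sequence whose cluster points lie in $X$. If $\limsup_k\,[f_i(y_k)-f_i(x_k)]\le0$ for all $i$, then $y_k\to\bar x$.*

*Proof* Every cluster point $y$ belongs to $X_\delta$ and satisfies $f(y)\leqq f(\bar x)$. Hence $y=\bar x$. □

## 3 Some tools from variational analysis

We write $\partial$ for the limiting subdifferential and $N(X;x)$ for the limiting normal cone; see [11]. The first result combines Fermat's rule with the sum and maximum rules [11, Proposition 1.114, Theorems 3.36 and 3.46].

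**Proposition 1** *Let $z$ be a local minimizer of $\max_{i\le p}\phi_i$ over a closed set $S$, where each $\phi_i$ is Lipschitz near $z$. Then $0\in\sum_i\lambda_i\partial\phi_i(z)+N(S;z)$ for some $\lambda\in\Delta^p$ supported on the indices that attain the maximum at $z$.*

The second is the parametric Lyusternik–Graves theorem [4, Theorem 2.87].

**Proposition 2** *Let $\Theta$ be a $\mathcal C^1$ mapping between Euclidean spaces such that $\Theta(\bar z,\bar\pi)=0$ and $\nabla_z\Theta(\bar z,\bar\pi)$ is onto. Then there is $c>0$ such that, for each $(z,\pi)$ near $(\bar z,\bar\pi)$, some $z'$ satisfies $\Theta(z',\pi)=0$ and $\|z'-z\|\le c\|\Theta(z,\pi)\|$.*

We also use the Fritz John rule and Motzkin's theorem of the alternative [10].

## 4 L-stable solutions of nonsmooth nonconvex problems

Full-stability of a convex weighted sum forces it to have positive curvature. Here we allow directions of zero curvature, provided that a single translation of the variable improves all of them.

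**Definition 3** A pair $(\lambda,u)$ is *flat* at $\bar x$ if there are sequences $x_k\ne y_k$ in $X$, both tending to $\bar x$, weights $\lambda^k\in\Delta^p$ tending to $\lambda$, and vectors

$$v_k\in\sum_{i=1}^p\lambda^k_i\partial f_i(y_k)+N(X;y_k),\qquad v_k\to0,$$

such that, with $t_k:=\|y_k-x_k\|$, we have $(y_k-x_k)/t_k\to u$ and

$$\limsup_k\max_i\frac{f_i(y_k)-f_i(x_k)}{t_k}\le0,\qquad
\langle\lambda^k,f(y_k)-f(x_k)\rangle-\langle v_k,y_k-x_k\rangle=o(t_k^2). \tag{4}$$

**Definition 4** A pair $(w,E)\in\mathbb R^n\times\mathbb R^{p\times n}$ is a *regular shift* at $\bar x$ if $x+sw\in X$ for all $x\in X$ near $\bar x$ and all real $s$ near $0$, and

$$f(y+sw)-f(x+sw)=f(y)-f(x)+sE(y-x)+o(s\|y-x\|) \tag{5}$$

as $x,y\to\bar x$ in $X$ and $s\downarrow0$.

The pair $(0,0)$ is always a regular shift.

**Theorem 1** *Let $X$ be closed, and let $f$ be Lipschitz near a local strictly efficient solution $\bar x$ of* (1). *Assume that some regular shift $(w,E)$ satisfies $\langle\lambda,Eu\rangle>0$ for every flat pair $(\lambda,u)$. Then* (3) *holds. In particular, $\bar x$ is L-stable.*

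*Proof* *Step 1.* Let $E_i$ be the rows of $E$. We claim that there is $\gamma\in(0,1)$ such that

$$\psi(\rho,y):=\max_i\big\{f^C_i(y)-f^C_i(x)+\rho E_i(y-x)\big\}-\gamma\rho\|y-x\|\ \ge\ -\rho^2/\gamma \tag{6}$$

whenever $\|C\|\le\gamma$, $x\in W_\delta(C)\cap\mathbb B[\bar x;\gamma]$ and $(\rho,y)\in[0,\gamma]\times X_\delta$.

Suppose not. Take a sequence $\gamma\downarrow0$ with corresponding $C$ and $x$ for which (6) fails; we suppress the index. Let $(\rho,y)$ minimize $\psi(\rho,y)+\rho^2/\gamma$ over $[0,\gamma]\times X_\delta$. Put $t:=\|y-x\|$ and $c:=\|E\|+1$. Weak efficiency of $x$ and the failure of (6) give

$$-c\rho t\le\psi(\rho,y)<-\rho^2/\gamma .$$

Hence $\rho>0$, $t>0$, $\rho<c\gamma t$ and $|\psi(\rho,y)|\le c^2\gamma t^2$. From $\psi(\rho,y)<0$ we also get $f_i(y)-f_i(x)\le(1+c)\gamma t$ for all $i$. By Lemma 1, $y\to\bar x$, so the ball constraint is eventually inactive.

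Set $u:=(y-x)/t$. Apply Proposition 1 in the variables $(\rho,y)$, using $\rho>0$ and $y\neq x$. It yields $\lambda\in\Delta^p$, supported on the active indices, with

$$v:=C^T\lambda-\rho E^T\lambda+\gamma\rho u\in\sum_i\lambda_i\partial f_i(y)+N(X;y),\qquad t\langle\lambda,Eu\rangle-\gamma t+2\rho/\gamma\le0 .$$

We have $v\to0$ and $\langle\lambda,f(y)-f(x)\rangle-\langle v,y-x\rangle=\psi(\rho,y)=o(t^2)$. Thus every cluster point of $(\lambda,u)$ is a flat pair. Since $\langle\lambda,Eu\rangle\le\gamma\to0$, this contradicts the assumption.

*Step 2.* Put $\Gamma_D(z):=\{y\in X_\delta:f^D(y)\leqq f^D(z)\}$ and $\kappa:=2/\gamma^2+\|w\|$. Let $\eta\in(0,\gamma)$ be small, and suppose that

$$\|C\|,\|D\|<\eta,\qquad x\in W_\delta(C)\cap\mathbb B(\bar x;\eta),\qquad 4\|C-D\|/\gamma<\rho<\eta .$$

Take $y'\in\Gamma_D(x+\rho w)$ and set $y:=y'-\rho w$. By Lemma 1, $y'\to\bar x$ uniformly as $\eta\downarrow0$. We can therefore fix $\eta$ so that $x+\rho w$ and $y$ lie in $X_\delta$, and the remainder in (5) with $s=\rho$ has norm at most $\gamma\rho\|y-x\|/4$.

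The inequality $f^D(y')\leqq f^D(x+\rho w)$ then gives $\psi(\rho,y)\le-\gamma\rho\|y-x\|/2$. By (6), $\|y-x\|\le2\rho/\gamma^2$. Hence $\Gamma_D(x+\rho w)\subseteq\mathbb B[x;\kappa\rho]$. A minimizer $z$ of $\sum_if^D_i$ over the nonempty compact set $\Gamma_D(x+\rho w)$ consequently satisfies

$$z\in W_\delta(D),\qquad z\in\Gamma_D(z)\subseteq\mathbb B[x;\kappa\rho]. \tag{7}$$

*Step 3.* For $\|D\|<\eta$, the set $Y:=W_\delta(D)\cap\mathbb B(\bar x;\eta)$ is locally compact. The sets $Y_j:=\{z\in Y:\operatorname{diam}\Gamma_D(z)<1/j\}$ are open in $Y$, because $\Gamma_D$ has a compact graph. They are dense in $Y$ by (7) with $C=D$ and $\rho\downarrow0$. By Baire's theorem, $\bigcap_jY_j=M_\delta(D)\cap Y$ is dense in $Y$.

If $x$ is near $\bar x$ and $C,D,\rho$ are small, the point $z$ in (7) lies in $Y$. Thus $d(x;M_\delta(D))\le\kappa\rho$. Letting $\rho\downarrow4\|C-D\|/\gamma$ proves (3). □

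The trivial shift already covers the convex case.

**Corollary 1** *Let $X$ and all $f_i$ be convex near the local strictly efficient solution $\bar x$. Assume that, for each $\bar\lambda\in\Delta^p$ such that $\bar x$ minimizes $\langle\bar\lambda,f\rangle$ over $X_\delta$, there are $\ell>0$ and an open ball $\mathcal V$ about $0$ with the following property: for all $\lambda\in\Delta^p$ near $\bar\lambda$, the mapping*

$$v\mapsto\operatorname*{argmin}_{x\in X_\delta}\{\langle\lambda,f(x)\rangle-\langle v,x\rangle\}$$

*is single-valued and $\ell$-Lipschitz on $\mathcal V$. Then there is no flat pair, and $\bar x$ is L-stable.*

*Proof* Take sequences as in Definition 3. Let $\varphi_k$ equal $\langle\lambda^k,f\rangle$ on $X_\delta$ and $+\infty$ elsewhere. By convexity, $y_k$ minimizes $\varphi_k-\langle v_k,\cdot\rangle$. In the limit, $\bar x$ minimizes $\langle\lambda,f\rangle$ over $X_\delta$. So, for large $k$, the conjugate $\varphi_k^*$ has an $\ell$-Lipschitz gradient on $\mathcal V$, with $\nabla\varphi_k^*(v_k)=y_k$. The standard duality argument, with $v':=v_k+(x_k-y_k)/\ell$, gives

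$$\varphi_k(x_k)\ge\langle v',x_k\rangle-\varphi_k^*(v')\ge\varphi_k(y_k)+\langle v_k,x_k-y_k\rangle+\frac{t_k^2}{2\ell}.$$

This contradicts (4). Now apply Theorem 1 with $(w,E)=(0,0)$. □

In [14, Theorems 5 and 7] there is only one weight $\bar\lambda$; uniqueness among positive weights implies uniqueness in $\Delta^p$, by averaging. The stability assumed there gives both local strict efficiency and the hypothesis of Corollary 1. Nontrivial shifts reach problems of a different kind.

**Corollary 2** *Let $f$ be $\mathcal C^2$ near a local strictly efficient solution $\bar x\in\operatorname{int}X$, and put $H_\lambda:=\sum_i\lambda_i\nabla^2f_i(\bar x)$. Then $\bar x$ is L-stable if there is $w\in\mathbb R^n$ such that $\langle w,H_\lambda u\rangle>0$ whenever*

$$\lambda\in\Delta^p,\quad\nabla f(\bar x)^T\lambda=0,\quad\|u\|=1,\quad\nabla f(\bar x)u\leqq0,\quad\langle u,H_\lambda u\rangle=0 .$$

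*Proof* By Taylor's formula, every flat pair satisfies the displayed relations. The matrix $E$ with rows $w^T\nabla^2f_i(\bar x)$ makes $(w,E)$ a regular shift, and $\langle\lambda,Eu\rangle=\langle w,H_\lambda u\rangle$. □

**Example 1** Let $X=\mathbb R^2$, $\bar x=0$ and

$$f(x)=(x_1+x_1x_2+x_2^2,\ \ x_1+x_1x_2-x_2^2,\ \ -x_1,\ \ -x_2).$$

The relation $f(y)\leqq0$ forces $y=0$, so $\bar x$ is strictly efficient. The stationary weights form the segment $\lambda_1+\lambda_2=\lambda_3=\frac12$, $\lambda_4=0$. The only unit vector with $\nabla f(0)u\leqq0$ is $u=(0,1)^T$. For $w=(1,0)^T$ and each of these weights, $\langle w,H_\lambda u\rangle=\frac12$. Hence $\bar x$ is L-stable. Yet $\det H_\lambda=-\frac14$ for all these weights, so $\bar x$ is not a local minimizer of any weighted sum.

## 5 Weighted sums and a third-order characterization of L-stability

In this section $X$ is described near $\bar x$ by

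$$g_j(x)\le0\quad(1\le j\le m_0),\qquad g_j(x)=0\quad(m_0<j\le m), \tag{8}$$

where $g(\bar x)=0$; inactive constraints are omitted, and $m=0$ is allowed. The mapping $F:=(f,g)$, with values in $\mathbb R^q$, $q:=p+m$, is $\mathcal C^3$ near $\bar x$. We split vectors of $\mathbb R^q$ as $\lambda=(\lambda_f,\lambda_g)$, and set $\mathbf e:=(\mathbf 1,0)\in\mathbb R^q$ and $A:=\nabla F(\bar x)$. Our assumption is the following.

**(R)** $\operatorname{rank}A=q-1$, and there is $\bar\lambda\in\mathbb R^q$ with $A^T\bar\lambda=0$, $\bar\lambda_f\in\Delta^p$ and $\bar\lambda_{p+j}>0$ for $1\le j\le m_0$.

For $m=0$, (R) holds whenever there is exactly one positive weight $\bar\lambda\in\Delta^p$ with $A^T\bar\lambda=0$. Indeed, if $\dim\ker A^T\ge2$, we could add to $\bar\lambda$ a small nonzero element of $\ker A^T\cap\mathbf e^\perp$.

Under (R) we have $\ker A^T=\mathbb R\bar\lambda$ and $\langle\mathbf e,\bar\lambda\rangle=1$. Therefore:

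- $A^T$ maps $\mathbf e^\perp$ bijectively onto $\operatorname{range}A^T$;
- $\nabla g(\bar x)$ has full row rank;
- the linear map $(z,\theta)\mapsto Az-\theta\mathbf e$ is onto $\mathbb R^q$.

For $\lambda\in\mathbb R^q$ let $H_\lambda:=\sum_i\lambda_i\nabla^2F_i(\bar x)$. Put $H:=H_{\bar\lambda}$, and let $T[\cdot,\cdot,\cdot]$ be the third derivative of $\langle\bar\lambda,F\rangle$ at $\bar x$. Let $B_\xi$ be the matrix with rows $\xi^T\nabla^2F_i(\bar x)$, so that $\langle\lambda,B_\xi u\rangle=\langle\xi,H_\lambda u\rangle$. Define

$$\begin{aligned}
J&:=\{i\le p:\bar\lambda_i=0\},\\
K&:=\{u\in\mathbb R^n:\nabla f(\bar x)u\leqq0,\ \nabla g(\bar x)u=0\},\\
Z&:=\{u\in\ker A:Hu\in\operatorname{range}A^T\},\\
\mathcal T&:=\{(\xi,\nu)\in\mathbb R^n\times\mathbb R^q:H\xi+A^T\nu=0,\ \nabla g(\bar x)\xi=0,\ \langle\mathbf e,\nu\rangle=0\}.
\end{aligned}$$

Here $K$ is the critical cone, and $(Au)_i=0$ for $u\in K$ and $i\notin J$. The subspace $Z$ is the null space of the quadratic form $H$ restricted to $\ker A$. For $u\in Z$, let $\mu(u)$ be the unique vector with

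$$A^T\mu(u)=Hu,\qquad\langle\mathbf e,\mu(u)\rangle=0 .$$

It depends linearly on $u$. For $(\xi,\nu)\in\mathbb R^n\times\mathbb R^q$ we define a quadratic form on $Z$ by

$$Q_{\xi,\nu}(u):=T[\xi,u,u]+\langle u,H_\nu u\rangle-2\langle\xi,H_{\mu(u)}u\rangle. \tag{9}$$

These objects have classical counterparts. The restriction of $H$ to $\ker A$ is Smale's generalized Hessian [16], and $\mathcal T$ linearizes the set of Pareto critical pairs $(x,\lambda)$; see [7]. The form (9) measures how the degenerate part of that Hessian changes along $(\xi,\nu)$, in the spirit of the intrinsic derivatives of Porteous [13].

Following the scalar theory [4], we also consider general perturbations. A *$\mathcal C^3$ parameterization* is a $\mathcal C^3$ mapping $(x,\pi)\mapsto F^\pi(x)=(f^\pi(x),g^\pi(x))$, defined near $(\bar x,0)\in\mathbb R^n\times\mathbb R^l$, with $F^0=F$. After decreasing $\delta$ if necessary, $M_\delta(\pi)$ and $W_\delta(\pi)$ denote the strictly and the weakly efficient solutions for $f^\pi$ on the part of $\mathbb B[\bar x;\delta]$ where $g^\pi$ satisfies (8). Problem (2) is the case $\pi=C$.

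**Theorem 2** *Let $\bar x$ be a local strictly efficient solution of* (1), (8). *Assume that $F$ is $\mathcal C^3$ near $\bar x$ and that* (R) *holds. Then the following are equivalent.*

*(a) $\bar x$ is L-stable.*

*(b) $d(\bar x;W_\delta(C))=O(\|C\|)$ as $C\to0$.*

*(c) Both of the following conditions hold:*

- **(C1)** *$Hu\notin\operatorname{range}\nabla g(\bar x)^T$ for every $u\in K\setminus\{0\}$;*
- **(C2)** *there is $(\xi,\nu)\in\mathcal T$, with $\nu_j\ge0$ for $j\in J$, such that $Q_{\xi,\nu}(u)>0$ for every $u\in Z\setminus\{0\}$.*

*(d) For every $\mathcal C^3$ parameterization there is $L>0$ such that $d(x;M_\delta(\pi'))\le L\|\pi-\pi'\|$ for all $\pi,\pi'$ near $0$ and all $x\in W_\delta(\pi)$ near $\bar x$.*

Without constraints, (C1) reads $K\cap\ker H=\{0\}$. Condition (C2) is a linear matrix inequality in $(\xi,\nu)$, and it holds trivially if $Z=\{0\}$.

The proof uses two lemmas, both under the assumptions of the theorem. We first fix a $\mathcal C^3$ parameterization and apply Proposition 2 to $F^\pi(y)-\theta\mathbf e-a$, with unknowns $(y,\theta)$ and parameters $(\pi,a)$. For all $(y,\pi,a)$ near $(\bar x,0,F(\bar x))$ we obtain $z\in\mathbb R^n$ and $\theta\in\mathbb R$ with

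$$F^\pi(y+z)=a+\theta\mathbf e,\qquad\|z\|+|\theta|\le c\|a-F^\pi(y)\|, \tag{10}$$

where $c$ is a constant.

**Lemma 2** *Let $\pi_k\to0$, $x_k\in W_\delta(\pi_k)$ and $x_k\to\bar x$. For large $k$ we have $g^{\pi_k}(x_k)=0$, and there are $\lambda^k\to\bar\lambda$ with $\lambda^k_f\in\Delta^p$ and $\nabla F^{\pi_k}(x_k)^T\lambda^k=0$. Moreover,*

$$\big\langle u,\nabla^2\langle\lambda^k,F^{\pi_k}\rangle(x_k)u\big\rangle\ge0\quad\text{if }\ \nabla f^{\pi_k}(x_k)u\leqq0\ \text{ and }\ \nabla g^{\pi_k}(x_k)u=0. \tag{11}$$

*Proof* For large $k$ the ball constraint is inactive. The point $(x_k,0)$ minimizes $s$ over the feasible $y$ with $f^{\pi_k}(y)-f^{\pi_k}(x_k)\leqq s\mathbf 1$. The Fritz John rule gives a unit vector in $\ker\nabla F^{\pi_k}(x_k)^T$ that satisfies the usual sign and complementarity conditions. Any cluster point of these vectors lies in $\mathbb R\bar\lambda$ and has a nonnegative objective part, so it equals $\bar\lambda/\|\bar\lambda\|$. Rescaling gives $\lambda^k$. The multipliers of the inequalities are eventually positive, whence $g^{\pi_k}(x_k)=0$.

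Fix a large $k$, drop the index, and let $u$ be as in (11). Apply (10) with $y=x+tu$ and $a=F^\pi(x)+t\nabla F^\pi(x)u$, where $t\downarrow0$. Then $z=O(t^2)$, the point $x+tu+z$ is feasible, and its objective vector is $\leqq f^\pi(x)+\theta\mathbf 1$. Weak efficiency gives $\theta\ge0$. Taking the inner product of the equation in (10) with $\lambda$ gives

$$\theta=\tfrac{t^2}2\big\langle u,\nabla^2\langle\lambda,F^\pi\rangle(x)u\big\rangle+o(t^2),$$

and (11) follows. □

For the constant sequence $(\pi_k,x_k)=(0,\bar x)$, Lemma 2 gives the first assertion below. The second follows from it, since $\ker A\subseteq K$:

$$\langle u,Hu\rangle\ge0\ \text{ for all }u\in K,\qquad Z=\{u\in\ker A:\langle u,Hu\rangle=0\}. \tag{12}$$

Next consider

$$\Theta(x,\lambda,\pi):=\big(\nabla F^\pi(x)^T\lambda,\ g^\pi(x),\ \langle\mathbf e,\lambda\rangle-1\big).$$

Its derivative with respect to $(x,\lambda)$ at $(\bar x,\bar\lambda,0)$ is

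$$\mathcal A(\xi,\nu):=\big(H\xi+A^T\nu,\ \nabla g(\bar x)\xi,\ \langle\mathbf e,\nu\rangle\big),$$

and $\ker\mathcal A=\mathcal T$.

**Lemma 3** *If* (C1) *holds, then $\mathcal A$ is onto, $\dim\mathcal T=p-1$, and some $(\xi,\nu)\in\mathcal T$ has $\nu_j>0$ for all $j\in J$.*

*Proof* Suppose that the first or the last assertion fails. Linear algebra in the first case, and Motzkin's theorem in the second, give $(u,\beta,\alpha,s)\ne0$, with $s\geqq0$ supported on $J$, such that

$$Hu+\nabla g(\bar x)^T\beta=0,\qquad Au+\alpha\mathbf e+s=0 .$$

The inner product of the second equation with $\bar\lambda$ gives $\alpha=0$. So $u\in K$, and (C1) gives $u=0$. Then $s=0$ and $\beta=0$, a contradiction. Finally, $\dim\mathcal T=(n+q)-(n+m+1)=p-1$. □

*Proof of Theorem 2* The implication (d)⇒(a) is immediate.

**(a)⇒(b).** Let $\delta'$ be the radius in Definition 2. There are $x_C\in M_{\delta'}(C)$ with $\|x_C-\bar x\|=O(\|C\|)$. By Lemma 1, for small $C$ every $y\in X_\delta$ with $f^C(y)\leqq f^C(x_C)$ lies in $X_{\delta'}$. Hence $x_C\in W_\delta(C)$.

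**(b)⇒(c).** Fix $D\in\mathbb R^{p\times n}$, and let $\hat D\in\mathbb R^{q\times n}$ be $D$ completed by zero rows. Take $\eta_k\downarrow0$ and $x_k\in W_\delta(\eta_kD)$ with $x_k-\bar x=O(\eta_k)$. Let $\lambda^k$ be given by Lemma 2, and put $A_k:=\nabla F(x_k)-\eta_k\hat D$.

Since $A_k^T\lambda^k=0$, we have $A^T(\lambda^k-\bar\lambda)=O(\eta_k)$. As $\lambda^k-\bar\lambda\in\mathbf e^\perp$, it follows that $\lambda^k-\bar\lambda=O(\eta_k)$. Along a subsequence, $(x_k-\bar x,\lambda^k-\bar\lambda)/\eta_k$ converges to some $(\xi,\nu)$. Then

$$A_k=A+\eta_k(B_\xi-\hat D)+o(\eta_k),\qquad
\nabla^2\langle\lambda^k,F\rangle(x_k)=H+\eta_k\big(T[\xi,\cdot,\cdot]+H_\nu\big)+o(\eta_k). \tag{13}$$

Expanding the relations of Lemma 2 gives

$$\mathcal A(\xi,\nu)=(D^T\bar\lambda_f,\,0,\,0),\qquad\nu_j\ge0\quad(j\in J). \tag{14}$$

Let $u\in Z$. The maps $(z,\theta)\mapsto A_kz-\theta\mathbf e$ converge to a surjection, and $A_ku=O(\eta_k)$. So there are $(z_k,\theta_k)=O(\eta_k)$ with $A_k(u+z_k)=\theta_k\mathbf e$. The inner product with $\lambda^k$ shows that $\theta_k=0$. By (13),

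$$\langle Hu,z_k\rangle=\langle\mu(u),Az_k\rangle=-\eta_k\big\langle\mu(u),(B_\xi-\hat D)u\big\rangle+o(\eta_k).$$

Now apply (11) to the vector $u+z_k$. Use (13) and $\langle u,Hu\rangle=0$, divide by $\eta_k$, and pass to the limit. This gives

$$Q_{\xi,\nu}(u)+2\langle\mu(u)_f,Du\rangle\ge0\qquad\text{for all }u\in Z. \tag{15}$$

Thus every $D$ admits a pair $(\xi,\nu)$ satisfying (14) and (15).

To prove (C1), let $u\in K$ satisfy $Hu=\nabla g(\bar x)^T\beta$, and choose $D:=\mathbf 1u^T$. By (14),

$$\|u\|^2=\langle u,H\xi+A^T\nu\rangle=\langle\beta,\nabla g(\bar x)\xi\rangle+\sum_{j\in J}\nu_j(Au)_j\le0 .$$

Hence $u=0$.

To prove (C2), choose $D_1$ with $D_1u=-\mu(u)_f$ for all $u\in Z$, and put $D:=D_1-\mathbf 1\bar\lambda_f^TD_1$. Then $D^T\bar\lambda_f=0$, so $(\xi,\nu)\in\mathcal T$ by (14). Since $\langle\mathbf 1,\mu(u)_f\rangle=0$, inequality (15) becomes

$$Q_{\xi,\nu}(u)\ge2\|\mu(u)_f\|^2\qquad\text{for all }u\in Z.$$

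If $\mu(u)_f=0$, then $Hu\in\operatorname{range}\nabla g(\bar x)^T$, and $u=0$ by (C1). This proves (C2).

**(c)⇒(d).** The idea is to move a weakly efficient point $x$ in the direction $\xi$. If the new point is not strictly efficient, we transport a point that dominates it back, and obtain a point that strictly dominates $x$.

By Lemma 3 and the linearity of $Q_{\xi,\nu}$ in $(\xi,\nu)$, we may assume that the pair in (C2) has $\nu_j>0$ for all $j\in J$. Suppose that (d) fails. Then there are $\pi_k,\pi_k'$ of norm at most $k^{-2}$ and $x_k\in W_\delta(\pi_k)$, with $x_k\to\bar x$, such that

$$d_k:=d(x_k;M_\delta(\pi_k'))>k\|\pi_k-\pi_k'\| .$$

Put $\rho_k:=\min\{d_k,1/k\}/(\|\xi\|+2)$. Then $0<\rho_k\to0$ and $\|\pi_k-\pi_k'\|=o(\rho_k)$. From now on we omit the index. All limits refer to $k\to\infty$, and all statements hold for large $k$.

*Step 1: the new point.* Lemma 2 gives $\lambda\to\bar\lambda$ with $\lambda_f\in\Delta^p$ and $\Theta(x,\lambda,\pi)=0$. Since $\Theta$ is $\mathcal C^1$ and $\mathcal A(\xi,\nu)=0$, we have $\Theta(x+\rho\xi,\lambda+\rho\nu,\pi')=o(\rho)$. Proposition 2 provides $(x',\lambda')$ with

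$$\Theta(x',\lambda',\pi')=0,\qquad(x'-x,\ \lambda'-\lambda,\ \pi'-\pi)=\rho(\xi,\nu,0)+o(\rho). \tag{16}$$

All components of $\lambda'$ that belong to objectives or to inequality constraints are positive. For $j\in J$ this uses $\lambda_j\ge0$ and $\nu_j>0$. Define $\mathcal L:=\langle\lambda,F^\pi\rangle$ and $\mathcal L':=\langle\lambda',F^{\pi'}\rangle$. Then $\nabla\mathcal L(x)=\nabla\mathcal L'(x')=0$.

*Step 2: a dominating point.* The point $x'$ is feasible for $\pi'$, and $\|x'-x\|<d_k$. So $x'\notin M_\delta(\pi')$. Hence there is $h\ne0$ such that $x'+h$ is feasible for $\pi'$ and $f^{\pi'}(x'+h)\leqq f^{\pi'}(x')$. By Lemma 1, $t:=\|h\|\to0$. Passing to a subsequence, we assume $h/t\to u$.

Set $b:=F^{\pi'}(x'+h)-F^{\pi'}(x')$. Then $b\leqq0$, the components of $b$ that belong to equality constraints vanish, and $b/t\to Au$. Moreover,

$$\sum_{i=1}^q\lambda_i'b_i=\mathcal L'(x'+h)-\mathcal L'(x')=\tfrac{t^2}2\langle u,Hu\rangle+o(t^2),$$

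and every term on the left is nonpositive. Therefore $b_i=O(t^2)$ for $i\notin J$, which gives $u\in K$. By (12), the same identity now yields

$$\langle u,Hu\rangle=0,\qquad b_i=o(t^2)\quad(i\notin J). \tag{17}$$

*Step 3: transport.* By (16),

$$r:=b-\big[F^\pi(x+h)-F^\pi(x)\big]=\int_0^1\big[\nabla F^{\pi'}(x'+\tau h)-\nabla F^\pi(x+\tau h)\big]h\,d\tau=\rho t\,B_\xi u+o(\rho t).$$

Apply (10) with $y=x+h$ and $a=F^\pi(x)+b$, so that $a-F^\pi(y)=r$. We obtain $(z,\theta)=O(\rho t)$ with

$$F^\pi(x+h+z)=F^\pi(x)+b+\theta\mathbf e. \tag{18}$$

Subtracting $F^\pi(x+h)$ from both sides gives

$$Az=\rho t\,B_\xi u+\theta\mathbf e+o(\rho t). \tag{19}$$

The point $x+h+z$ tends to $\bar x$. It is feasible for $\pi$, because (18) gives $g^\pi(x+h+z)=g^{\pi'}(x'+h)$. Since $b\leqq0$, it remains to show that $\theta<0$. Then (18) contradicts $x\in W_\delta(\pi)$.

*Step 4: the sign of $\theta$.* The inner product of (18) with $\lambda$ gives $\theta=S_1+S_2+S_3$, where

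$$\begin{aligned}
S_1&:=\mathcal L(x+h+z)-\mathcal L(x+h),\\
S_2&:=[\mathcal L(x+h)-\mathcal L(x)]-[\mathcal L'(x'+h)-\mathcal L'(x')],\\
S_3&:=\langle\lambda'-\lambda,b\rangle .
\end{aligned}$$

Since $\nabla\mathcal L(x)=0$ and $z=o(t)$, we have $\nabla\mathcal L(x+h+\tau z)=tHu+o(t)$, uniformly in $\tau\in[0,1]$. Hence

$$S_1=t\langle Hu,z\rangle+o(\rho t^2).$$

The Hessian $\nabla^2\langle\lambda,F^\pi\rangle(y)$ is a $\mathcal C^1$ function of $(y,\lambda,\pi)$. Taylor's formula and (16) therefore give

$$\begin{aligned}
S_2&=-\int_0^1(1-\tau)\big\langle h,[\nabla^2\mathcal L'(x'+\tau h)-\nabla^2\mathcal L(x+\tau h)]h\big\rangle\,d\tau\\
&=-\tfrac{\rho t^2}2\big(T[\xi,u,u]+\langle u,H_\nu u\rangle\big)+o(\rho t^2).
\end{aligned}$$

Finally, (16), (17) and the inequalities $b_j\le0<\nu_j$ for $j\in J$ give

$$S_3\le\tfrac\rho2\sum_{j\in J}\nu_jb_j+o(\rho t^2).$$

No relation between the sizes of $\rho$ and $t$ has been used.

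Suppose first that $Au\ne0$. Then $b_j/t\to(Au)_j<0$ for some $j\in J$. So $S_3\le-c'\rho t$ for a constant $c'>0$, while $S_1+S_2=O(\rho t^2)$. Thus $\theta<0$.

Suppose next that $Au=0$. Then $u\in Z\setminus\{0\}$ by (12) and (17). From (19) and $\langle\mathbf e,\mu(u)\rangle=0$ we get

$$\langle Hu,z\rangle=\langle\mu(u),Az\rangle=\rho t\,\langle\xi,H_{\mu(u)}u\rangle+o(\rho t).$$

Adding the three estimates gives

$$\theta\le-\tfrac{\rho t^2}2\,Q_{\xi,\nu}(u)+o(\rho t^2)<0 .$$

Both cases are contradictory, so (d) holds. □

The stability notion of [15], as recalled in [14, Sect. 4], follows from (a) and implies (b). Under the assumptions of Theorem 2 it therefore coincides with L-stability, although the two notions differ for nonsmooth problems [14, Example 1].

For one or two objectives the third derivatives disappear from the criterion.

**Corollary 3** *Under the assumptions of Theorem 2, the condition*

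$$\langle u,Hu\rangle>0\qquad\text{for all }u\in K\setminus\{0\} \tag{20}$$

*is sufficient for L-stability. If $p\le2$, it is also necessary.*

*Proof* Condition (20) implies (C1) and $Z=\{0\}$, so it is sufficient. Now let $p\le2$, let (c) hold, and suppose that (20) fails. By (12), some $u\in K\setminus\{0\}$ has $\langle u,Hu\rangle=0$.

Assume first that only one objective has a positive weight. Its gradient vanishes on $\ker\nabla g(\bar x)$, so $K\cup(-K)=\ker\nabla g(\bar x)$. Then $H$ is positive semidefinite on this subspace. Hence $Hu$ is orthogonal to it, contrary to (C1).

Otherwise $p=2$ and $J=\emptyset$. Then $K=\ker A$ and $u\in Z$. By Lemma 3, the pair $(u,-\mu(u))$ spans $\mathcal T$. For small $t$ of either sign, (10) gives $z=O(t^2)$ with

$$F(\bar x+tu+z)=F(\bar x)+\theta\mathbf e ,$$

and $\theta\ge0$ by efficiency. The inner product with $\mu(u)$ yields $\langle Hu,z\rangle=-\frac{t^2}2\langle u,H_{\mu(u)}u\rangle+o(t^2)$. The inner product with $\bar\lambda$ then yields

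$$0\le\theta=t\langle Hu,z\rangle+\tfrac{t^3}6T[u,u,u]+o(t^3)=\tfrac{t^3}6\,Q_{u,-\mu(u)}(u)+o(t^3).$$

Since $t$ takes both signs, $Q_{\xi,\nu}(u)=0$ for all $(\xi,\nu)\in\mathcal T$. This contradicts (C2). □

The next example shows that (20) is no longer necessary for $p=3$, even with a unique positive weight and no constraints.

**Example 2** Let $\sigma\in\mathbb R$. Let $\omega:\mathbb R\to\mathbb R$ be a $\mathcal C^\infty$ function with $\omega(t)>0$ for $t\ne0$ and $\omega(t)=O(t^4)$ as $t\to0$. Take $X=\mathbb R^3$, $\bar x=0$ and

$$\varphi(x):=x_1x_3+\sigma x_2x_3^2+\omega(x_3),\qquad f(x):=\big(\varphi(x)+x_1,\ \varphi(x)+x_2,\ \varphi(x)-x_1-x_2\big).$$

Suppose that $f(y)\leqq0$. Then $s:=-\varphi(y)\ge0$ and $|y_1|,|y_2|\le2s$. For $y$ near $0$ it follows that

$$s+\omega(y_3)=-y_1y_3-\sigma y_2y_3^2\le s/2 ,$$

so $y=0$. Thus $\bar x$ is a local strictly efficient solution for every $\sigma$.

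Assumption (R) holds with $\bar\lambda=\frac13\mathbf 1$. With $u=(0,0,1)^T$ we have $K=Z=\mathbb Ru$ and $Hu=(1,0,0)^T$, so (C1) holds. The three objectives have the same Hessian. Hence $H_\nu=0$ whenever $\langle\mathbf 1,\nu\rangle=0$, and

$$Q_{\xi,\nu}(u)=2\sigma\xi_2\qquad\text{for all }(\xi,\nu)\in\mathcal T .$$

The pairs with $\xi=\pm(0,1,0)^T$ and $\nu=0$ belong to $\mathcal T$. By Theorem 2, *$\bar x$ is L-stable if and only if $\sigma\ne0$.*

The first and second derivatives at $\bar x$ do not depend on $\sigma$. They therefore cannot decide L-stability, even for the polynomial choice $\omega(t)=t^4$. Moreover, $\max_if_i(0,0,t)=\omega(t)$. For $\sigma=1$ and $\omega(t)=\exp(-1/t^2)$, the L-stable solution $\bar x$ satisfies no local estimate of the form $\max_i[f_i(x)-f_i(\bar x)]\ge c\|x-\bar x\|^\alpha$ with $c,\alpha>0$.

Finally, the rank assumption cannot be deleted from the equivalence of (a) and (b).

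**Example 3** Let $f(x)=(x^2,-x^2)$ on $\mathbb R$ and $\bar x=0$, so that $\operatorname{rank}A=p-2$. Since $f$ is even, $M_\delta(0)=\{0\}$ for every $\delta$. For small $C=(c_1,c_2)^T$, the point $c_1/2$ is the unique minimizer of $f_1^C$. Hence (b) holds.

Now take $C=(0,\eta)^T$ with $\eta>0$, and let $0<x\le\delta$. If $y\ne x$ and $y^2\le x^2$, then

$$f_2^C(y)-f_2^C(x)=(x-y)(x+y+\eta)>0 .$$

Thus $(0,\delta]\subseteq M_\delta(C)$ for arbitrarily small $\eta$, and $\bar x$ is not L-stable.
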